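# Counting Sub-Patterns: Piecewise Continuous Networks as Write-Once Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise continuous neural network (PCNN) is a sum of continuous sub-patterns, each switched on by its own threshold gate. Kratsios and Zamanlooy showed that the uniform closure of these models is non-separable, and their approximation theorem spends one sub-pattern on each part of the target. We determine how many sub-patterns uniform approximation requires when the sizes of the component networks are unrestricted. For ReLU PCNNs from $[0,1]^d$ to $\mathbb R^D$ with $d\ge2$, every function in the unit ball of the closure can be approximated at every point to accuracy $\epsilon$ with $(C_d+o(1))D\log_2(1/\epsilon)$ sub-patterns. We construct one function in that ball which needs this many, for every continuous activation function. Here $C_d$ is the Rivest–Shamir constant for writing $d$ times on a write-once memory: $C_2\approx1.294$, $C_3\approx1.549$, and $C_d\sim d/\log_2d$. For approximation by piecewise continuous functions with arbitrary compact parts, the same law holds with $d$ replaced by the nesting order of the target's discontinuities. In that setting the lower bound holds even when null sets are ignored.

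**Keywords:** Piecewise Continuous Functions, Deep Zero-Sets, Uniform Approximation, Lower Bounds, Write-Once Memories.

**MSC:** 68T07, 41A25, 41A46, 26A21, 94B60.

## 1 Introduction

Feedforward networks with a continuous activation function can uniformly approximate only continuous functions. Kratsios and Zamanlooy [1] moved past this barrier with the PCNN, a model built for *piecewise continuous functions*

$$f=\sum_{n=1}^N f_nI_{K_n},\tag{1}$$

whose *sub-patterns* $f_n$ are continuous and whose *parts* $K_n$ are compact. They proved that the closure of the PCNNs in the supremum norm is non-separable. They also gave an approximation theorem, for a divergence adapted to (1), which uses as many sub-patterns as a shortest representation of the target. That number can be arbitrarily large, and their uniform results carry no rate.

This paper asks how few sub-patterns suffice for uniform accuracy $\epsilon$. Since parts may overlap and their contributions add, it is natural to use one part for each binary digit of the target. The obstacle is that the parts of a PCNN are open. If a gate is on at $x$, it is on at every point near $x$. Consequently, as one moves from a vertex of a partition to a nearby point on an edge, and from there to a nearby point on a face, gates can turn on but cannot turn off. Meanwhile the sub-patterns barely change. The gates must therefore record $d$ successive values without erasing anything.

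This is the write-once memory problem of Rivest and Shamir [2]. We show that its capacity gives the exact leading constant in the number of sub-patterns. Expanding the target in binary on each skeleton separately gives a constant linear in $d$, whereas the optimal one is asymptotic to $d/\log_2d$.

Neither bound follows from coding theory alone. For the lower bound, a face of codimension one has only two sides, so the last write offers only two choices. For the upper bound, a cell can be approached through many chains of faces, and these prescribe incompatible memory states. We arrange for the conflicts to affect only boundedly many digits at any point, and we repair them with the lines of a finite plane.

The closest neural network results concern exact pointwise representation. Khalife, Cheng and Basu [3] represent polyhedral step functions by threshold networks of size linear in the number of cells. Hu and Xu [4] find the optimal depth for piecewise polynomials. Like [1] and the present paper, both take values on lower-dimensional cells into account. Nested discontinuities are measured by Hertling's level [5], by Ziegler's witnesses of discontinuity [6], and by the Baire index, which Chaatit, Mascioni and Rosenthal [7] use to control decompositions into semicontinuous functions. We know of no earlier sharp bound on the number of terms needed for a given accuracy.

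We borrow several ideas from coding theory. The constants $C_t$ and the counting argument behind them come from [2], and the capacity region is due to Heegard [8]. Linear decoding of write-once memories appears in [9]. Our additive codes adapt Shpilka's use [10] of the leftover hash lemma [11]. Recovering one coordinate from many lines through a point is familiar from majority-logic decoding and private information retrieval [12].

#### Organization of Paper

Section 2 fixes the definitions, and Section 3 states the results. Appendix A proves the lower bounds, Appendix B builds the codes, and Appendix C proves the upper bounds.

## 2 Preliminaries

Throughout, $X=[0,1]^d$, and open sets are relatively open. Logarithms are in base $2$, $[n]=\{1,\dots,n\}$, and $\#A$ is the cardinality of $A$. We use the maximum norm on $\mathbb R^D$; the leading constants in Theorems 3.1 and 3.3 are the same for every norm. We write $\|f\|_\infty=\sup_{x\in X}\|f(x)\|$.

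### 2.1 The PCNN Model

After its threshold is absorbed into a bias, a PCNN [1] with $N$ sub-patterns is a function

$$\hat f=\sum_{n=1}^N\hat f_n\,I_{\{\hat c_n>0\}},$$

where $\hat f_n:X\to\mathbb R^D$ and $\hat c:X\to\mathbb R^N$ are feedforward networks. The sets $\{\hat c_n>0\}$ are its *deep zero-sets*. Let $\mathcal U_{d,D}$ be the set of uniform limits $f$ of ReLU PCNNs such that $\|f\|_\infty\le1$. Up to scaling, it contains every function (1) with polyhedral parts, and every network mixing ReLU and threshold units (see Lemma B.1).

Our lower bounds apply to a larger class of approximants.

**Definition 2.1 ($N$-Part Function).** An *$N$-part function* is a sum $\sum_{n=1}^Ng_nI_{A_n}$ in which each $g_n$ is continuous and each $A_n$ is open or closed.

This includes the functions (1), and the PCNNs with any continuous activation, width and depth. As in [1], $N(f)$ denotes the least $N$ for which $f$ has a representation (1).

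### 2.2 Nested Discontinuities

The following notion is essentially the level of [5].

**Definition 2.2 (Nesting Order).** A function $f$ has *nesting order at most $t$* if there are closed sets $\emptyset=X_{-1}\subseteq X_0\subseteq\dots\subseteq X_t=X$ such that the restriction of $f$ to each $X_j\setminus X_{j-1}$ is continuous.

**Example 2.3.** If no point belongs to more than $t$ of the parts in (1), then $f$ has nesting order at most $t$, however large $N$ is. Take $X_j$ to be the set of points belonging to at least $t-j$ parts.

### 2.3 The Write-Once Constants

Let $H$ be the binary entropy, and put $\Phi(c,r)=cH(r/c)$ for $0<r\le c$. This function is strictly increasing in $c$, with $\Phi(r,r)=0$ and $\Phi(2r,r)=2r$. We may therefore define

$$C_1=1,\qquad \Phi(C_t,C_{t-1})=1,\quad C_{t-1}<C_t<2C_{t-1}\qquad(t\ge2).\tag{2}$$

Numerically, $C_2\approx1.2938$, $C_3\approx1.549$ and $C_4\approx1.783$. The recursion gives $C_t-C_{t-1}\sim1/\log C_t$, and hence $C_t\sim t/\log t$. Storing $t$ successive $k$-bit messages in cells that can only change from $0$ to $1$ takes $(C_t+o(1))k$ cells [2, 8]. Our proofs use only (2).

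## 3 Main Results

Each $o(1)$ below refers to $\epsilon\to0$ with the other parameters fixed. The proofs are in the appendices.

### 3.1 The Optimal Number of Sub-Patterns

**Theorem 3.1 (PCNNs Attain Exactly the Write-Once Rate).** Let $d\ge2$ and $D\ge1$.

1. Every $f\in\mathcal U_{d,D}$ satisfies $\|f-\hat f\|_\infty\le\epsilon$ for some ReLU PCNN $\hat f$ with at most
$$(C_d+o(1))\,D\log(1/\epsilon)$$
sub-patterns. The bound does not depend on $f$. All sub-patterns but one are constants that do not depend on $f$.
2. There is a function $f^\star\in\mathcal U_{d,D}$ such that every $N$-part function $g$ with $\|f^\star-g\|_\infty\le\epsilon$ has
$$N\ge(C_d-o(1))\,D\log(1/\epsilon).$$

Thus the worst-case error over $\mathcal U_{d,D}$ of ReLU PCNNs with $N$ sub-patterns is $2^{-(1+o(1))N/(C_dD)}$ as $N\to\infty$. No other continuous activation function improves this exponent on $\mathcal U_{d,D}$. The theorem counts sub-patterns only, and the sizes of the component networks depend on $f$.

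The next result needs no passage to the limit. Let $\mathcal N(d,D,\epsilon)$ be the least $N$ such that every $f\in\mathcal U_{d,D}$ is uniformly within $\epsilon$ of a ReLU PCNN with $N$ sub-patterns.

**Theorem 3.2 (Bounds at Every Accuracy).** Let $0<\epsilon\le1/2$. Then $\mathcal N(1,D,\epsilon)\le3$, and for $d\ge2$,

$$\max\left\{d,\ \frac{dD\log(2/(3\epsilon))}{\log(d+1)}\right\}\le\mathcal N(d,D,\epsilon)\le1+10\,dD\left\lceil\frac{\log(4/\epsilon)}{\log(d+1)}\right\rceil .$$

The two sides agree up to an absolute constant factor if $D=1$ or if $\epsilon\le1/(d+1)$.

### 3.2 Arbitrary Compact Parts

When parts need not be polyhedral, the nesting order takes the place of the dimension.

**Theorem 3.3 (Approximate Minimal Representation Number).** Let $d,D,t\ge1$.

1. Every $f:X\to[-1,1]^D$ of nesting order at most $t$ is uniformly within $\epsilon$ of a piecewise continuous function $g$ with
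$$N(g)\le(C_t+o(1))\,D\log(1/\epsilon).$$
The bound depends on neither $f$ nor $d$.
2. For every $\epsilon$ there is a piecewise continuous $f_\epsilon:X\to[-1,1]^D$, of nesting order at most $t$, with the following property. Every $N$-part function that is within $\epsilon$ of $f_\epsilon$ Lebesgue-almost everywhere has
$$N\ge(C_t-o(1))\,D\log(1/\epsilon).$$

**Remark 3.4 (Where the Constant Comes From).** If the parts could be arbitrary sets, binary expansion would give $D\log(1/\epsilon)+O(D)$ terms. The factor $C_t$ is thus the exact cost of requiring open or closed parts. For targets in $\mathcal U_{d,D}$, binary expansion also suffices if null sets are ignored, so Theorem 3.1(2) relies on the pointwise norm of [1]. Theorem 3.3(2) does not.

**Remark 3.5 (Overlap Gives an Exponential Saving).** Suppose a model selects, by any rule, exactly one of $N$ continuous sub-patterns at each input. Then it needs $N\ge(2/(3\epsilon))^D$ to approximate all of $\mathcal U_{d,D}$ for $d\ge2$. Indeed, the function in Proposition A.3 can take that many $3\epsilon$-separated values arbitrarily near one point, and each sub-pattern serves at most one of them there.

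## 4 Conclusion

The number of sub-patterns that ReLU PCNNs need on the unit ball of their uniform closure is bounded independently of the number of pieces of the target. In dimension one, three suffice. In each higher dimension the number is logarithmic in $1/\epsilon$, and its leading constant is set by the capacity of a write-once memory. Wider networks, deeper networks and other continuous activations cannot lower that constant for these targets.

## Appendix A: Proofs of the Negative Results

A set is *semilinear* if it is a finite Boolean combination of half-spaces. A *step function* takes finitely many values and has semilinear level sets. Triangulations are finite, and "simplex" always means a relatively open simplex. Finitely many semilinear subsets of a cube are always unions of simplices of a common triangulation.

Since $I_K=1-I_{X\setminus K}$, every $N$-part function can be written as

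$$g=g_0+\sum_{n=1}^Ng_nI_{U_n},$$

with all $g_n$ continuous and all $U_n$ open. Its *inactive set* at $x$ is $R(x)=\{n\in[N]:x\notin U_n\}$.

**Lemma A.1 (Gates Form a Write-Once Memory).**

1. For each $x$, we have $R(y)\subseteq R(x)$ for all $y$ sufficiently near $x$.
2. Suppose distinct values of $f$ are at least $3\epsilon$ apart, and $\|f-g\|\le\epsilon$ outside a set $Z$. Then each point $x_0$ has an open neighbourhood $O$ such that $R(x)$ determines $f(x)$ for $x\in O\setminus Z$.

*Proof.* The first claim holds because the $U_n$ are open. For the second, choose $O$ so that $\sum_{n=0}^N\|g_n(x)-g_n(y)\|<\epsilon$ for $x,y\in O$. If $x,y\in O\setminus Z$ and $R(x)=R(y)$, then $\|f(x)-f(y)\|<3\epsilon$, so $f(x)=f(y)$. ∎

**Lemma A.2 (Counting States).** Let $m>0$, let $c/2<r<c$, and let $\#R\le cm$.

1. At most $2^{m\Phi(c,r)}$ subsets of $R$ have size at least $rm$.
2. If $r/c\le4/5$, at most $2^{m(2r+\Phi(c,r))}$ triples $(R_0,R_1,R_2)$ satisfy $R_1,R_2\subseteq R_0\subseteq R$ and $\#R_0\le rm$.

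*Proof.* Put $\pi=r/c>1/2$. Give $T\subseteq R$ the weight $W(T)=\pi^{\#T}(1-\pi)^{cm-\#T}$. The weights sum to $(1-\pi)^{cm-\#R}\le1$.

The expression defining $W(T)$ increases with $\#T$ and equals $2^{-m\Phi(c,r)}$ at $\#T=rm$. This proves (1).

If $\pi\le4/5$, then $4^{\#T}/W(T)$ is nondecreasing in $\#T$. Hence $4^{\#T}\le2^{m(2r+\Phi(c,r))}W(T)$ whenever $\#T\le rm$. Summing over $T=R_0$ proves (2). ∎

**Proposition A.3 (A Hard Step Function).** Let $d\ge2$, let $Q\subset\mathbb R^d$ be a closed cube, and let $V\subset\mathbb R^D$ consist of $M\ge2$ points at mutual distances at least $3\epsilon$. There is a step function $f_V:Q\to V$ such that every $N$-part function uniformly within $\epsilon$ of $f_V$ satisfies:

1. $N\ge d$ and $(d+1)^N\ge M^d$;
2. $N>c\log M$ for each $c<C_d$, provided $M\ge M_0(c,d)$.

*Proof.* **Construction.** To *star* a $d$-simplex is to subdivide it by coning its boundary from its barycentre. This preserves all existing simplices of dimension less than $d$. If $\tau$ has dimension $j\le d-2$, starring a $d$-simplex with face $\tau$ creates a new $(j+1)$-simplex with face $\tau$, inside the interior of $Q$.

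Start from any triangulation of $Q$ and a vertex $\tau_\emptyset=\{x_0\}$. By repeated starring, create distinct $j$-simplices $\tau_w$ for all words $w\in V^j$ with $1\le j\le d-2$, so that $\tau_w$ is always a face of $\tau_{wv}$. Next, for each $w\in V^{d-2}$, create $M^3$ new $(d-1)$-simplices with face $\tau_w$. Call these *walls*, and index them by the triples in $V^3$.

Finally, star every $d$-simplex once. Each wall is now a face of two $d$-simplices, its *sides*, and no $d$-simplex is a side of two walls.

Put $f_V=v$ on $\tau_{wv}$. On a wall indexed by $(v,v',v'')$ put $f_V=v$, and give its sides the values $v'$ and $v''$. Give all remaining simplices a fixed value in $V$.

Let $g$ be an approximant, and take the neighbourhood $O$ of $x_0$ from Lemma A.1, with $Z=\emptyset$. All points below are chosen in $O$. Put $m=\log M$.

**Proof of (1).** Fix $(v_1,\dots,v_d)\in V^d$. Move from $x_0$ through the simplices $\tau_{v_1\dots v_j}$ for $j\le d-2$, then to a suitable wall, and then to one of its sides. Choosing each point close enough to the previous one gives $x_1,\dots,x_d$ with

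$$f_V(x_j)=v_j,\qquad R(x_0)\supseteq R(x_1)\supseteq\dots\supseteq R(x_d).$$

The chain $(R(x_j))_{j=1}^d$ determines $(v_j)_{j=1}^d$, and $[N]$ has $(d+1)^N$ such chains. So $(d+1)^N\ge M^d$. If consecutive terms of $f_V(x_0),v_1,\dots,v_d$ differ, all $d$ inclusions are strict, so $N\ge d$.

**Proof of (2).** We prove the following for $t=2,\dots,d$.

> $(P_t)$ For each $c<C_t$ and all $M\ge M_0(c,t)$, every $x\in O\cap\tau_w$ with $w\in V^{d-t}$ has $\#R(x)>cm$.

Consider $t=2$. Since $\Phi(5/4,1)=\frac54\log5-2<1$, we have $C_2>5/4$. So we may assume $5/4<c<C_2$. Choose $r\in(c/2,1)$ with $\Phi(c,r)<1$, and note that $r/c<4/5$.

Suppose $\#R(x)\le cm$. For each triple $(v,v',v'')$, pick $y_0$ near $x$ on the corresponding wall, and $y_1,y_2$ near $y_0$ on its sides. Then

$$R(y_1),R(y_2)\subseteq R(y_0)\subseteq R(x),$$

and these three sets determine the triple.

By Lemma A.2(1), for large $M$, at most $M^{\Phi(c,r)}\le M/2$ values $v$ occur with $\#R(y_0)\ge rm$. So at least $M^3/2$ distinct triples of sets have $\#R(y_0)<rm$. Lemma A.2(2) allows at most $M^{2r+\Phi(c,r)}$ of them. Since $2r+\Phi(c,r)<3$, this is a contradiction for large $M$.

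Now let $t>2$. We may assume $C_{t-1}<c<C_t$. By (2), there is $r\in(c/2,C_{t-1})$ with $\Phi(c,r)<1$. For each $v\in V$ choose $y_v\in\tau_{wv}$ near $x$. The sets $R(y_v)$ are $M$ distinct subsets of $R(x)$, and by $(P_{t-1})$ they have size greater than $rm$ when $M$ is large. Lemma A.2(1) rules out $\#R(x)\le cm$.

Finally, $(P_d)$ gives $N\ge\#R(x_0)>cm$. ∎

*Proof of Theorem 3.1(2).* Choose pairwise disjoint closed cubes $Q_k\subset X$ for $k\ge1$. Choose $3\cdot2^{-k}$-separated grids $V_k\subset[-1/k,1/k]^D$ with $\#V_k\ge(2^{k+1}/(3k))^D$. Let $f^\star$ equal $f_{V_k}$ on $Q_k$ and vanish elsewhere.

Since $\|f_{V_k}\|_\infty\le1/k$, the function $f^\star$ is a uniform limit of step functions. So $f^\star\in\mathcal U_{d,D}$ by Lemma B.1. Given $\epsilon$, apply Proposition A.3(2) on $Q_k$ with $k=\lfloor\log(1/\epsilon)\rfloor$ and accuracy $2^{-k}\ge\epsilon$. The claim follows because $\log\#V_k\ge D(k-\log k-1)$. ∎

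*Proof of the lower bound in Theorem 3.2.* Apply Proposition A.3(1) to a $3\epsilon$-separated grid $V\subset[-1,1]^D$ with $M=(\lfloor2/(3\epsilon)\rfloor+1)^D$ points. ∎

*Proof of Theorem 3.3(2).* Use the same grid $V$, and put $m=\log M$. First let $d=1$.

Let $X_0$ be a Cantor set of positive measure containing $0$ and $1$. For $1\le j<t$, obtain $X_j$ from $X_{j-1}$ by adding an affine copy of $X_0$ in the middle third of each gap. These sets are compact, perfect and nowhere dense. Put $X_t=[0,1]$.

For $1\le j\le t$, label the gaps of $X_{j-1}$ by elements of $V$, so that every open interval meeting $X_{j-1}$ contains a gap of every label. This is possible because each such interval contains infinitely many gaps: enumerate the pairs consisting of such an interval with rational endpoints and a label, assign a fresh gap to each pair, and label any remaining gaps arbitrarily.

Let $f_\epsilon$ equal a fixed $v_0\in V$ on $X_0$. On $X_j\setminus X_{j-1}$, let it equal the label of the surrounding gap of $X_{j-1}$. Its nesting order is at most $t$. Let $K_{j,v}$ be the compact set obtained from $X_j$ by deleting the gaps of $X_{j-1}$ whose label is not $v$. Then

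$$f_\epsilon=v_0I_{X_0}+\sum_{j=1}^t\sum_{v\in V}v\,(I_{K_{j,v}}-I_{X_{j-1}}),$$

so $f_\epsilon$ is piecewise continuous. For $d>1$, multiply all these sets by $[0,1]^{d-1}$. In every dimension, each neighbourhood of a point of $X_{j-1}$ meets $X_j\cap\{f_\epsilon=v\}$ in positive measure, for every $v\in V$.

Let $g$ be within $\epsilon$ of $f_\epsilon$ outside a null set $Z$. Pick $x_0\in X_0\setminus Z$, and take $O$ from Lemma A.1. For every $x\in(X_{j-1}\cap O)\setminus Z$ there are $M$ points of $(X_j\cap O)\setminus Z$ whose inactive sets are distinct subsets of $R(x)$.

For $j=t$ this gives $\#R(x)\ge m=C_1m$. The inductive step of Proposition A.3(2), which uses only (2) and Lemma A.2(1), now applies for $i=2,\dots,t$. It gives $\#R(x)\ge(C_i-o(1))m$ on $(X_{t-i}\cap O)\setminus Z$. Take $i=t$ and $x=x_0$. ∎

## Appendix B: Proofs of Supporting Results

### B.1 Polyhedral Deep Zero-Sets

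We use the theorem that every continuous piecewise affine function on $\mathbb R^d$ with finitely many pieces is a ReLU network [13, Theorem 2.1]. It applies on $X$ after composing with the coordinatewise projection onto $X$. It applies to vector-valued maps by running networks in parallel.

**Lemma B.1.** Every open semilinear subset of $X$ is a deep zero-set of a ReLU network. Every step function is a ReLU PCNN, and the step functions of norm at most $1$ are dense in $\mathcal U_{d,D}$.

*Proof.* Triangulate $X$ so that the open set $U$ is a union of simplices. Let $c$ be affine on the simplices of the barycentric subdivision, equal to $1$ at the barycentres in $U$ and to $0$ at the others. A point of a simplex $\tau$ is a convex combination of barycentres of faces of $\tau$, with positive weight on the barycentre of $\tau$. If $\tau$ misses $U$, then so do its faces. Hence $U=\{c>0\}$.

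A semilinear set $A$ that is locally closed, such as a simplex, satisfies

$$I_A=I_{X\setminus(\overline A\setminus A)}-I_{X\setminus\overline A},\tag{3}$$

and both sets on the right are open and semilinear. So step functions are ReLU PCNNs.

Conversely, a ReLU PCNN is affine on each simplex of some triangulation. Rounding its values to a fine grid gives a step function. Clipping that function to $[-1,1]^D$ does not increase its distance to any $f\in\mathcal U_{d,D}$. ∎

Given a triangulation, let $\lambda_a$ be the barycentric coordinate function of the vertex $a$. Let $\Lambda_j(x)$ be the $(j+1)$-th largest of the numbers $\lambda_a(x)$. For a simplex $\tau$ with vertex set $\operatorname{vert}\tau$, put

$$\omega_\tau=\max\Big\{0,\ \min_{a\in\operatorname{vert}\tau}\lambda_a-\max_{a\notin\operatorname{vert}\tau}\lambda_a\Big\},$$

where an empty maximum is $0$. These functions are continuous and piecewise affine, and they have three immediate properties.

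- **(W1)** $\Lambda_j>0$ exactly off the $(j-1)$-skeleton.
- **(W2)** On a $j$-simplex $\tau$, we have $\omega_\tau=\Lambda_j>0$.
- **(W3)** At any point, $\omega_\tau>0$ for at most one simplex $\tau$ of each dimension.

### B.2 Two Additive Codes

A PCNN can decode its gates only by addition. The first lemma shows that, up to small corrections, this costs no capacity.

**Lemma B.2 (Additive Write-Once Codes).** Let $t\ge1$ and $c>C_t$. There is a constant $L$ such that the following holds for all large $k$, with $q=2^k$. There are $n\le ck$ integers $a_1,\dots,a_n\in[0,q)$, a set $E$ of at most $L$ integers in $[0,q)$, and sets $S(w)\subseteq[n]$ indexed by integer words of length at most $t$, such that $S(\emptyset)=\emptyset$ and

$$S(w)\subseteq S(wb),\qquad b-\sum_{\nu\in S(wb)}a_\nu\in E+q\mathbb Z$$

whenever $w$ has length less than $t$ and $b\in\mathbb Z$.

*Proof.* Put $\lambda=c/C_t>1$ and $\delta=(\lambda-1)/3$. Put $C_0=1/2$, so that $\Phi(C_1,C_0)=1$ as well. Let $n_j=\lfloor\lambda C_jk\rfloor$ and $n=n_t$. By Stirling's formula, for large $k$,

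$$\binom{n_j}{n_{j-1}}=2^{(\lambda+o(1))k}\ge q^{1+2\delta}\qquad(1\le j\le t).$$

Choose the $a_\nu$ independently and uniformly modulo $q$. For $R\subseteq[n]$, put $h(R)=\sum_{\nu\notin R}a_\nu\bmod q$. Two distinct sets have the same image with probability $1/q$.

If $\#R=n_j$ with $j\ge1$, let $R'$ be a uniformly random $n_{j-1}$-subset of $R$. Let $\mu_R$ be the law of $h(R')$ for fixed $a$. Counting collisions gives

$$\mathbb E_a\sum_{b\in\mathbb Z/q\mathbb Z}\big(\mu_R(b)-1/q\big)^2\le q^{-1-2\delta}.$$

By Cauchy–Schwarz, the total variation distance $\Delta_R$ from $\mu_R$ to the uniform law satisfies $\mathbb E_a\Delta_R\le q^{-\delta}$.

Put $\eta=q^{-\delta/(t+1)}$. Call every $n_0$-set *good*. Recursively, call an $n_j$-set $R$ *good* if

$$\Delta_R+\mathbb P_{R'}(R'\text{ is not good})\le\eta.$$

Let $\beta_j$ be the probability, over $a$ and a uniform $n_j$-set, that the set is not good. Then $\beta_0=0$, and Markov's inequality gives $\beta_j\le(q^{-\delta}+\beta_{j-1})/\eta$. Hence $\beta_t\le tq^{-\delta}\eta^{-t}=t\eta<1$ for large $k$. Fix $a$ for which $[n]$ is good.

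For a good $n_j$-set $R$ with $j\ge1$, let $A_R$ be the set of values of $h$ on its good $n_{j-1}$-subsets. By the definition of goodness, $\#A_R\ge(1-\eta)q$.

Let $E$ consist of $L$ independent uniform residues. For a fixed pair $(R,b)$, the set $b-E$ misses $A_R$ with probability at most $\eta^L$. There are at most $2^nq\le q^{c+1}$ pairs. So if $L>(c+1)(t+1)/\delta$, some choice of $E$ works for every pair.

Put $R_\emptyset=[n]$. Given $R_w$, let $R_{wb}$ be a good subset of the next smaller size with $h(R_{wb})\in b-E$ modulo $q$. The sets $S(w)=[n]\setminus R_w$ have the required properties. ∎

In the second lemma, the number of vectors per coordinate does not depend on the size of the entries being represented.

**Lemma B.3 (Sparse Corrections).** Let $p$ be prime, and let $s$ be a multiple of $p^2$. There is a list of at most $10ts$ vectors in $\mathbb Z^s$ whose sublist sums include every vector of $\{-p,\dots,p\}^s$ with at most $2t$ nonzero entries.

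*Proof.* Split the coordinates into copies of the affine plane $\mathbb F_p^2$. List the indicator vectors of all points and all lines of these planes, with both signs. Each plane contributes $2p^2+2(p^2+p)\le5p^2$ vectors.

Let $\mathbf e_i$ be a coordinate vector and let $0\le b\le p$. Choose $b$ lines through $i$. They meet only at $i$. Adding them, and subtracting each of their other points once, gives $b\mathbf e_i$. Reversing signs gives $-b\mathbf e_i$. Now take $2t$ copies of the list, one for each nonzero entry. ∎

### B.3 A Write-Once Code for Real Numbers

Let $T\subset[0,1]$ be a finite set containing $0$ and $1$. Its *cells* are its points and the open intervals between consecutive points. Let $\mathcal P$ be the set of words of at most $t$ cells, including the empty word. Order it by

$$(J_1,\dots,J_\ell)\preceq(J'_1,\dots,J'_{\ell'})\iff\ell\le\ell'\ \text{ and }\ J_j\subseteq\overline{J'_j}\ \text{ for all }j\le\ell.$$

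An *up-set* is a subset of $\mathcal P$ closed under passing to larger words. Up-sets will give rise to open subsets of $X$.

**Lemma B.4.** The indicator of any $A\subseteq\mathcal P$ is a signed sum of $4t+2$ indicators of up-sets.

*Proof.* Let $\rho$ be the length of a word plus the number of its cells that are intervals. It takes values in $\{0,\dots,2t\}$ and is strictly increasing along $\prec$. Therefore all the sets on the right of

$$I_A=\sum_{r=0}^{2t}\Big(I_{\{\rho>r\}\cup(A\cap\{\rho=r\})}-I_{\{\rho>r\}}\Big)$$

are up-sets. ∎

**Proposition B.5 (Reading the Last Entry).** Let $t\ge1$ and $c>C_t$. For all small $\epsilon$ there are a set $T$ and a linear combination $\Psi:\mathcal P\to\mathbb R$ of at most $c\log(1/\epsilon)$ indicators of up-sets, such that $\Psi(\emptyset)=0$ and

$$|\Psi(J_1,\dots,J_\ell)-v|\le\epsilon\qquad\text{whenever }\ell\ge1\text{ and }v\in J_\ell.$$

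*Proof.* Fix $c'\in(C_t,c)$ and apply Lemma B.2 with $c'$. Fix $k$ so large that

$$B:=n+(4t+2)\big(L+2\log(n+1)+2+10t\big)<ck.$$

Fix a prime $p\ge(n+1)q$. Let $s$ be the least positive multiple of $p^2$ with $q^{-s}\le\epsilon$. Then $s\le\log(1/\epsilon)/k+p^2$, so $sB\le c\log(1/\epsilon)$ for small $\epsilon$. We construct $\Psi$ from at most $sB$ up-sets.

**Step 1: Digits that jump at different places.** For $v\in[0,1]$ and $i\in[s]$, put

$$r_0(v)=0,\qquad r_i(v)=\lfloor q^iv+\tfrac12\rfloor,\qquad b_i=r_i-qr_{i-1}.$$

Then $|b_i|\le q$, and

$$\Big|\sum_{i=1}^sq^{-i}b_i(v)-v\Big|=|q^{-s}r_s(v)-v|\le\epsilon.\tag{4}$$

Let $Z_i$ be the set of odd multiples of $q^{-i}/2$, and let $Z_0=\emptyset$. The function $b_i$ is locally constant off $Z_{i-1}\cup Z_i$. Since $q$ is even, the sets $Z_i$ are pairwise disjoint.

Let $T$ consist of the multiples of $q^{-s}/2$ in $[0,1]$, so that each $b_i$ is constant on each cell. Call a cell *$i$-critical* if it is a point of $Z_{i-1}\cup Z_i$. Each cell is critical for at most two indices. If $J$ is not $i$-critical and $J\subseteq\overline{J'}$, then $J'$ is not $i$-critical and $b_i(J')=b_i(J)$.

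**Step 2: One memory for each digit.** For $\theta=(J_1,\dots,J_\ell)$, let $w_i(\theta)$ be the word $(b_i(J_1),\dots,b_i(J_\ell))$, cut off just before the first $i$-critical cell. If there is such a cell, say that $i$ is *interrupted* at $\theta$. At most $2t$ indices are interrupted at any $\theta$.

By Step 1, $\theta\preceq\theta'$ implies that $w_i(\theta)$ is a prefix of $w_i(\theta')$. Hence each set $\{\theta:\nu\in S(w_i(\theta))\}$ is an up-set. The function

$$y_i(\theta)=\sum_{\nu\in S(w_i(\theta))}a_\nu$$

is therefore a linear combination of $n$ indicators of up-sets, and it vanishes at the empty word.

**Step 3: Corrections.** For a nonempty word $\theta$, consider the errors $z_i(\theta)=b_i(J_\ell)-y_i(\theta)$.

If $i$ is not interrupted, then $w_i(\theta)$ ends in $b_i(J_\ell)$. By Lemma B.2, $z_i(\theta)=e+qj$ for some $e\in E$ and some integer $j$. The bounds on $b_i$, $y_i$ and $e$ give $|j|\le n+1$. So $z_i(\theta)$ is a sublist sum of the list formed by $E$ and the numbers $\pm2^hq$ with $1\le2^h\le n+1$. That list has at most $L+2\log(n+1)+2$ entries.

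If $i$ is interrupted, then $|z_i(\theta)|\le(n+1)q\le p$. The errors at the interrupted indices together form a vector covered by Lemma B.3.

Take one copy of the first list in each of the $s$ coordinates, and append the list of Lemma B.3. Apply the linear map $z\mapsto\sum_iq^{-i}z_i$. This gives real numbers $\gamma_1,\dots,\gamma_K$, with

$$K\le s\big(L+2\log(n+1)+2+10t\big),$$

such that $\sum_iq^{-i}z_i(\theta)$ is a sublist sum for each nonempty $\theta$. Choose one such sublist for each nonempty $\theta$, and the empty sublist for the empty word. Let $A_\kappa$ be the set of words whose sublist uses the index $\kappa$. Put

$$\Psi=\sum_{i=1}^sq^{-i}y_i+\sum_{\kappa=1}^K\gamma_\kappa I_{A_\kappa}.$$

Then $\Psi(\emptyset)=0$, and $\Psi(\theta)=\sum_iq^{-i}b_i(J_\ell)$ for nonempty $\theta$. The error bound is (4). By Lemma B.4, $\Psi$ uses at most $sn+(4t+2)K\le sB$ up-sets. ∎

## Appendix C: Proofs of Main Results

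Only the upper bounds remain. We begin with Theorem 3.3, whose construction is reused for Theorem 3.1.

### C.1 Proof of Theorem 3.3(1)

Fix $c>C_t$, and first let $D=1$. Take the sets $X_j$ of Definition 2.2. By Tietze's theorem, $f|_{X_0}$ extends to a continuous $u:X\to[-1,1]$. Put $\phi=(f-u+2)/4$, which takes values in $[0,1]$.

For $1\le j\le t$, the set $X_j\setminus X_{j-1}$ is relatively closed in the open set $G_j=X\setminus X_{j-1}$. By Tietze's theorem again, there are continuous functions

$$v_j:G_j\to[0,1],\qquad v_j=\phi\ \text{ on }X_j\setminus X_{j-1}.\tag{5}$$

Take $T$ and $\Psi$ from Proposition B.5, with accuracy $\epsilon/8$. For $x\in X_\ell\setminus X_{\ell-1}$, let $\theta(x)\in\mathcal P$ be the word of cells containing $v_1(x),\dots,v_\ell(x)$.

Every $y$ sufficiently near $x$ lies outside $X_{\ell-1}$. By the continuity of $v_1,\dots,v_\ell$, such a $y$ satisfies $\theta(x)\preceq\theta(y)$. Hence $\theta^{-1}(U)$ is open for every up-set $U$. Put

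$$g=u-2I_{G_1}+4\,\Psi\circ\theta.\tag{6}$$

On $X_0$ we have $g=u=f$. On $X_\ell\setminus X_{\ell-1}$ with $\ell\ge1$, we have $f=u-2+4v_\ell$, so $|f-g|\le\epsilon/2$.

For general $D$, treat each coordinate in this way and collect the functions $u$ into one vector-valued sub-pattern. The approximant consists of that sub-pattern and at most $D(1+c\log(8/\epsilon))$ constant vectors multiplied by indicators of open sets. These vectors do not depend on $f$.

To obtain compact parts, replace each $I_U$ by $1-I_{X\setminus U}$. Absorb the constants into the sub-pattern whose part is $X$, and discard empty parts. Since $c>C_t$ was arbitrary, the bound follows. ∎

### C.2 Proof of Theorem 3.1(1)

By Lemma B.1, at the cost of an error $\epsilon/2$, we may assume that $f$ is constant on the simplices of a triangulation. As before, it is enough to treat one coordinate. We run the construction of C.1 with $t=d$ and with $X_j$ the $j$-skeleton, choosing the extensions explicitly.

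Let $u$ be the piecewise affine interpolant of $f$ at the vertices. For each simplex $\tau$, the function $\phi_\tau=(f(\tau)-u+2)/4$ is continuous and piecewise affine on $X$, with values in $[0,1]$. On $G_j$ put

$$v_j=\max_{\dim\tau=j}\ \min\{\phi_\tau,\ \omega_\tau/\Lambda_j\}.$$

By (W1), this is continuous with values in $[0,1]$. By (W2) and (W3), it equals $\phi_\tau$ on each $j$-simplex $\tau$. So (5) holds.

On $G_j$, comparing $\omega_\tau/\Lambda_j$ with a constant $a$ amounts to testing the sign of the piecewise affine function $\omega_\tau-a\Lambda_j$. The preimage of each cell under $v_j$ is therefore semilinear, and so are the fibres of $\theta$.

All the open sets in (6) are thus semilinear. By Lemma B.1 they are deep zero-sets of ReLU networks, as is $X$ itself. Since $u$ is also a ReLU network, the approximant is a ReLU PCNN. Its total error is at most $\epsilon$, and it has at most $1+D(1+c\log(8/\epsilon))$ sub-patterns, for any fixed $c>C_d$ and all small $\epsilon$. ∎

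### C.3 Proof of the Upper Bounds in Theorem 3.2

**Lemma C.1.** A step function $b:X\to\{0,\dots,d\}$ is a linear combination of at most $10d$ indicators of open semilinear sets.

*Proof.* We construct a step function $g:X\to\{0,\dots,2d\}$ such that all level sets of $g$ and of $h=g-b$ are locally closed. These two functions have at most $2d$ and $3d$ nonzero values respectively, so (3) and $b=g-h$ give the claim.

Fix a triangulation on whose simplices $b$ is constant, with skeleta $X_j$. Put $g=0$ on $X_0$. Suppose $g$ has been defined on $X_{j-1}$, with semilinear level sets.

Choose an auxiliary triangulation of $X$ in which $X_{j-1}$ is a union of simplices $\tau$ on which $g$ and $h$ are constant. For these simplices, put $W_\tau=\{\omega_\tau>0\}$, computed in the auxiliary triangulation. This is an open semilinear set containing $\tau$. By (W3), each point lies in at most $j$ of these sets.

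Call $a\in\{0,\dots,2d\}$ *admissible* at $x\in X_j\setminus X_{j-1}$ if

$$a\ne g(\tau)\quad\text{and}\quad a-b(x)\ne h(\tau)\qquad\text{whenever }x\in W_\tau.$$

At most $2j\le2d$ values are excluded. Let $g(x)$ be the least admissible value. The level sets remain semilinear.

On a $j$-simplex $F$ of the original triangulation, each value is admissible on a relatively closed set. So each set $\{g\le a\}\cap F$ is relatively closed in $F$. Since $b$ is constant on $F$, every level set of $g$ or $h$ meets $F$ in a locally closed set.

Let $A$ be such a level set, and let $x\in A\cap F$ with $\dim F=i$. For each $j>i$, stage $j$ provides a neighbourhood $W_\tau$ of $x$ that misses $A\cap(X_j\setminus X_{j-1})$. Moreover, $X_i\setminus F$ is closed and does not contain $x$. Hence $A$ coincides with $A\cap F$ near $x$. So $A$ is locally closed. ∎

Let $f\in\mathcal U_{d,D}$. By Lemma B.1, replace it by a step function of norm at most $1$, at the cost of an error $\epsilon/2$. Put $s=\lceil\log(4/\epsilon)/\log(d+1)\rceil$. Each coordinate of this step function is within $2(d+1)^{-s}\le\epsilon/2$ of a sum

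$$-1+2\sum_{i=1}^s(d+1)^{-i}b_i,$$

where the $b_i$ are step functions with values in $\{0,\dots,d\}$. Lemmas C.1 and B.1 give a ReLU PCNN with at most $1+10dDs$ sub-patterns.

Finally, let $d=1$, and let $f$ be a step function. Let $u$ be its piecewise affine interpolant at $0$, $1$ and its breakpoints. Number the open intervals between these points from left to right. Let $U_1$ and $U_2$ be the unions of the odd-numbered and even-numbered intervals.

The intervals within each $U_i$ have disjoint closures, and $f-u$ is affine on each of them. So $f-u$ agrees on $U_i$ with a continuous piecewise affine function $h_i$. Then $f=u+h_1I_{U_1}+h_2I_{U_2}$ is a ReLU PCNN with three sub-patterns. By Lemma B.1, $\mathcal N(1,D,\epsilon)\le3$. ∎

## References

[1] A. Kratsios and B. Zamanlooy. Learning sub-patterns in piecewise continuous functions. arXiv:2010.15571.

[2] R. L. Rivest and A. Shamir. How to reuse a "write-once" memory. *Information and Control* 55 (1982).

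[3] S. Khalife, H. Cheng and A. Basu. Neural networks with linear threshold activations: structure and algorithms. arXiv:2111.08117.

[4] J. Hu and S. Xu. Exact neural representation of piecewise polynomials: optimal depth and function spaces. arXiv:2612.12557.

[5] P. Hertling. Topological complexity with continuous operations. *Journal of Complexity* 12 (1996).

[6] M. Ziegler. Real computation with least discrete advice: a complexity theory of nonuniform computability. arXiv:0811.3782.

[7] F. Chaatit, V. Mascioni and H. P. Rosenthal. On functions of finite Baire index. arXiv:math/9312209.

[8] C. Heegard. On the capacity of permanent memory. *IEEE Transactions on Information Theory* 31 (1985), 34–41.

[9] G. D. Cohen, P. Godlewski and F. Merkx. Linear binary code for write-once memories. *IEEE Transactions on Information Theory* 32 (1986).

[10] A. Shpilka. Capacity achieving multiwrite WOM codes. arXiv:1209.1128.

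[11] R. Impagliazzo, L. A. Levin and M. Luby. Pseudo-random generation from one-way functions. *STOC* (1989), 12–24.

[12] A. Fazeli, A. Vardy and E. Yaakobi. PIR with low storage overhead: coding instead of replication. arXiv:1505.06241.

[13] R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR* (2018).
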